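# When Channel Memory Hurts in Opportunistic Access: Sensing Loss and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—A user senses $M$ of $N$ independent Gilbert–Elliott channels in each slot. We ask whether the optimal long-run throughput can only grow when one channel becomes more persistent while its bandwidth and availability stay fixed. Whittle's relaxation has this monotonicity. We show that the actual problem does not, even with two channels. For nonnegatively correlated channels, we determine the throughput gap to a fully informed user uniformly in all $N$ coherence times, up to constants depending on $N$, $M$, the bandwidths and the availabilities. Whittle's average-reward index policy attains this order. With two channels of unequal bandwidth, the best coherence time for the narrower one has the order of the cube root of that of the wider one. We also show that, in the limit of infinite memory, a channel of availability $\theta$ keeps at least a fraction $\theta$ of the throughput it adds at any other memory, and that this fraction is sharp. The worst-case share of total throughput lost in this limit lies between $1/7$ and $1/4$.

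**Index Terms**—Opportunistic access, channel memory, restless multi-armed bandit, Whittle's index policy, value of information.

## I. INTRODUCTION

In the model of Liu and Zhao [1], each of $N$ independent channels alternates between a good and a bad state according to a Markov chain. A user senses $M$ channels per slot and earns the bandwidth of each one found good. Past observations are useful only because the channels have memory, and more memory makes each observation a better predictor. This suggests a question that we have not seen posed: between two channels with the same bandwidth and the same fraction of good slots, is the more persistent one always the better one to have?

### A. Restless Bandits and Channel Memory

Liu and Zhao [1], [2] proved that this restless bandit is indexable in the sense of Whittle [3] and computed its index. Le Ny, Dahleh and Feron [4] obtained the discounted index independently. For identical, positively correlated channels and $M=1$, the index policy is myopic and optimal [1], [5], [6]. For non-identical channels, Guha, Munagala and Shi [7] showed that a thresholded variant earns half the optimal reward, and Ouyang, Eryilmaz and Shroff [8] studied the limit of many channels. These results compare policies on one system. We compare systems, and the differences involved can be far smaller than a constant fraction of the reward.

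Our benchmark is a user who sees every state. Slivkins and Upfal [9] used this benchmark for Brownian arms. Wang, Nazarathy and Taimre [10] compared full and partial observation for identical channels with switching costs.

Several ingredients are classical. Square-root laws arise in optimal inspection [11], and our lower bound refines a window argument familiar from switching bandits [12]. Waiting for a cheap occasion to act is the idea of opportunity-based maintenance [13]. One construction below uses rarely good, very wide channels, as in the examples of [7], and these behave like the recharging arms of [14].

### B. Contribution

All results concern independent, nonnegatively correlated channels and long-run throughput.

**The loss at every combination of time scales.** For fixed $N$, $M$, bandwidths and availabilities, we give a formula for the loss due to limited sensing that is exact up to constants. No relation among the coherence times is assumed.

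**Order optimality of Whittle's index policy.** The loss of the unmodified index policy is within a constant factor of the least possible loss. The constant does not depend on the coherence times.

**When memory hurts.** We identify exactly the bandwidths and values of $M$ for which adding memory can multiply the loss by an unbounded factor. A loss $L$ can then grow to order $L^{3/4}$ and no further. The extreme case obeys a cube-root law.

**How much it hurts.** We find the sharp factor by which the value of a channel can fall as its memory tends to infinity. In large systems this can cost a constant share of the total throughput.

## II. PROBLEM FORMULATION

Channel $i$ has bandwidth $B_i>0$, availability $\theta_i\in(0,1)$ and rate $\delta_i\in(0,1]$. In each slot, with probability $\delta_i$, its state $S_i(t)\in\{0,1\}$ is redrawn as a Bernoulli($\theta_i$) variable. Thus

$$p^{(i)}_{01}=\theta_i\delta_i,\qquad p^{(i)}_{10}=(1-\theta_i)\delta_i,\qquad \rho_i:=p^{(i)}_{11}-p^{(i)}_{01}=1-\delta_i .$$

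The *coherence time* is $1/\delta_i$. The channels are independent and stationary, and we index time by all integers. From slot 1 on, the user chooses $M$ channels based on past observations, observes them, and earns $B_iS_i(t)$ from each.

### A. Throughput and Sensing Loss

Let $V_T$ be the largest expected reward in $T$ slots. A policy may forget its past and restart, so $V_T$ is superadditive. The optimal throughput is therefore

$$J=\lim_{T\to\infty}V_T/T=\sup_T V_T/T. \tag{1}$$

The optimal $\beta$-discounted reward, multiplied by $1-\beta$, tends to $J$ as $\beta\uparrow1$. Indeed, $V_T\le TJ$ gives the upper bound, and repeating an optimal $T$-slot policy gives the lower bound. Any strict inequality between two optimal throughputs thus persists under the discounted criterion of [1] for $\beta$ near 1.

Let $G$ be the expected sum of the $M$ largest values $B_iS_i(t)$. The *sensing loss* is $L=G-J$. For a given policy, let $\ell(t)\ge0$ be that sum in slot $t$ minus the reward earned.

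### B. Whittle's Index Policy

We drop the channel subscript here. The belief $\omega$ is the conditional probability that the channel is good. The *age* $k$ is the number of slots since it was last sensed. A channel is *marked* if its last observation was bad, in which case

$$\omega=v_k:=\theta(1-\rho^k).$$

Otherwise, including before its first sensing, it is *unmarked* and $\omega\in[\theta,p_{11}]$.

Put $n_k=(k+1)v_k-kv_{k+1}$. At these beliefs, Whittle's average-reward index [2, Sec. V] is

$$W=\begin{cases}\dfrac{B\,n_k}{n_k+p_{10}+v_{k+1}-v_k},&\text{marked with age }k,\\[3mm] \dfrac{B\,\omega}{\omega+p_{10}},&\text{unmarked.}\end{cases}\tag{2}$$

The index policy senses $M$ channels of largest index, breaking ties by any rule. Its loss is $L_W=\limsup_T T^{-1}\sum_{t=1}^T\mathbb E\,\ell(t)$, and $L_W\ge L$.

### C. Whittle's Relaxation

Suppose a single channel is charged $\lambda\ge0$ per sensing. By [7, Lemma 2.6], its optimal net reward per slot is

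$$g(\lambda)=\max\Big\{0,\ \sup_{k\ge1}\frac{(B-\lambda)u_k-\lambda}{u_k+k}\Big\},\qquad u_k=\frac{v_k}{p_{10}}=\frac{\theta}{1-\theta}\sum_{j=0}^{k-1}\rho^j .$$

For $\lambda\le B$ the fraction increases with $u_k$, and for $\lambda>B$ we have $g=0$. Hence the Lagrangian upper bound $\inf_{\lambda\ge0}\{M\lambda+\sum_i g_i(\lambda)\}$ on $J$ is nondecreasing in every $\rho_i$. In the relaxation, memory never hurts.

## III. CHANNEL MEMORY AND WHITTLE'S INDEX POLICY

Let $1\le M<N$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $N$, $M$, $(B_i)$ and $(\theta_i)$.

Number the channels so that $B_1\ge\dots\ge B_N$ and so that channel $N$ has the largest rate among the channels of bandwidth $B_N$. Write $y=\delta_N$. For $i<N$ define

$$\psi_i=\begin{cases}\sqrt{\delta_i y},& B_i=B_N\quad\text{(type 1)},\\[1mm] \sqrt{\delta_i},& B_i>B_{N-1}\text{ and }M\le N-2\quad\text{(type 2)},\\[1mm] \min\{\sqrt{\delta_i},\ \delta_i/y\}+\sqrt{\delta_i y},&\text{otherwise}\quad\text{(type 3)},\end{cases}$$

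and let $\Psi=\sum_{i<N}\psi_i$.

**Theorem 1:** For all rates in $(0,1]^N$, we have $L\gtrsim\Psi$.

**Theorem 2:** For all rates in $(0,1]^N$, we have $L_W\lesssim\Psi$. Hence $L\asymp L_W\asymp\Psi$.

The third theorem has no hidden constants. Take a system $\mathcal S$ of at least $M$ channels and add a channel 0 with parameters $(B,\theta,\delta)$. Let $J(\delta)$ be the optimal throughput. Let $F_0$ be that of $\mathcal S$ alone, and $F_1$ that of $\mathcal S$ together with an always good channel of bandwidth $B$.

**Theorem 3:**

(i) The limit $J(0^+)$ exists and equals $(1-\theta)F_0+\theta F_1$. For every $\delta\in(0,1]$,

$$J(0^+)-F_0\ \ge\ \theta\,\big(J(\delta)-F_0\big),\qquad J(0^+)\ \ge\ (1-\theta+\theta^2)\,J(\delta)\ \ge\ \tfrac34 J(\delta).$$

(ii) The factor $\theta$ is sharp. For $M=1$, every $\theta\in(0,1)$ and every $\eta\in(0,1)$, there are $\mathcal S$, $B$ and $\delta$ with
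$$J(\delta)-F_0\ge(1-\eta)(F_1-F_0)>0.$$

(iii) For $M=1$, $\theta=1/2$ and every $\eta>0$, there are $\mathcal S$, $B$ and $\delta$ with $J(0^+)\le(\tfrac67+\eta)J(\delta)$.

By (ii), a channel that is good 1% of the time can be worth almost as much as one that is always good. As its memory tends to infinity, it keeps only about 1% of that worth.

Theorems 1, 2 and 3(i) are proved in Appendices A–C. Parts (ii) and (iii) are proved in Section IV and Appendix D.

**Corollary 1 (cube-root law):** Let channel $i$ have type 3 and rate $\varepsilon$, and let $\delta_j\le\varepsilon^{4/3}$ for every other $j<N$. Then

$$L\asymp L_W\asymp\begin{cases}\varepsilon^{1/2},& y\le\varepsilon^{1/2},\\ \varepsilon/y,&\varepsilon^{1/2}\le y\le\varepsilon^{1/3},\\ (\varepsilon y)^{1/2},& y\ge\varepsilon^{1/3}.\end{cases}\tag{3}$$

The least order over $y$ is $\varepsilon^{2/3}$, and it is attained exactly when $y\asymp\varepsilon^{1/3}$.

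*Proof:* The right side of (3) is the order of $\psi_i$. Comparing $y$ with $\varepsilon^{1/3}$ shows that $\psi_i\ge\varepsilon^{2/3}$. Every other term satisfies $\psi_j\le2\sqrt{\delta_j}\le2\varepsilon^{2/3}$. ∎

**Corollary 2:** Let $L$ and $L'$ be the losses at rates $(\delta_i)$ and $(\delta_i')$, where $\delta_i'\le\delta_i$ for all $i$.

(a) Suppose the smallest bandwidth belongs to a single channel, or $M=N-1$ and the bandwidths are not all equal. Then $L'\lesssim L^{3/4}$, and no larger exponent is valid. In particular, $L'/L$ is unbounded.

(b) In every other case, $L'\lesssim L$.

*Proof:* The condition in (a) says that a type 3 channel exists. Type 2 terms increase with the rates. The sum of the type 1 terms, if there are any, has the order of the geometric mean of the two largest rates among the narrowest channels. This also increases with the rates, which proves (b).

For type 3 we have $\delta_i^{2/3}\le\psi_i\le2\delta_i^{1/2}$, so $\psi_i'\le2\psi_i^{3/4}$. All terms are bounded, so $L'\lesssim L^{3/4}$. Lowering $y$ from $\varepsilon^{1/3}$ to $\varepsilon^{1/2}$ in (3) shows that the exponent is sharp. ∎

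## IV. EXAMPLES

### A. Two Channels

Let $N=2$, $M=1$, $B_1>B_2$ and $\delta_1=\varepsilon$. Then (3) applies, and it can be read as follows. After channel 1 turns bad, the user falls back on channel 2 and must occasionally check whether channel 1 has recovered. A check is cheap just after channel 2 is seen bad. It costs only $B_2p_{01}^{(2)}\asymp y$.

| Rate of channel 2 | What limits the user | Loss |
|---|---|---|
| $y\le\varepsilon^{1/2}$ | Long good runs force checks at full cost | $\varepsilon^{1/2}$ |
| $\varepsilon^{1/2}\le y\le\varepsilon^{1/3}$ | A cheap check requires a wait of order $1/y$ | $\varepsilon/y$ |
| $y\ge\varepsilon^{1/3}$ | Cheap checks are plentiful, but each costs order $y$ | $(\varepsilon y)^{1/2}$ |

Memory makes the outages of channel 2 more predictable, but also further apart. The cube root balances these effects. The relaxation misses the second effect because it charges the same price in every slot.

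With $B_1=B_2$ the loss is instead of order $\sqrt{\delta_1\delta_2}$. Note also that Theorem 2 fails for the myopic policy. If $B_1>B_2$, $\theta_1B_1<\theta_2B_2$ and $y=1$, that policy never senses channel 1, so its loss does not vanish with $\varepsilon$.

### B. Many Rarely Good Channels

Let $M=1$ and $c>0$. Let $\mathcal S_n$ consist of $n\ge2$ identical channels with

$$\rho'=e^{-c/n},\qquad \delta'=1-\rho',\qquad \theta'=n^{-3},\qquad B'=(1-\theta')\delta'/\theta'.$$

Define

$$f(z)=z(1-e^{-c/z}),\qquad H(\lambda)=\sup_{z>0}\{f(z)-\lambda z\}\ge0 .$$

The function $f$ is increasing and strictly concave. It represents the reward from spending a fraction $z$ of the slots searching $\mathcal S_n$.

**Lemma 1:** For $\mathcal S_n$ we have $F_0\le f(1)$ and $F_1\le B+H(B)$. Moreover,

$$\liminf_{n\to\infty}J(n^{-1/2})\ \ge\ \theta B+f(1-\theta).$$

*Proof of Theorem 3(ii):* Take $c=1$ and $B=f'(1-\theta)$, and put $\Phi=\theta B+f(1-\theta)$. By concavity, $B+H(B)=\Phi$, so $F_1\le\Phi$. By strict concavity, $F_0\le f(1)<\Phi$. Since $J(n^{-1/2})\le F_1$ (Appendix C), Lemma 1 shows that $J(n^{-1/2})$ and $F_1$ both tend to $\Phi$. Meanwhile $F_1-F_0$ stays bounded away from zero for large $n$. ∎

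*Proof of Theorem 3(iii):* Take $\theta=\frac12$, $B=1$ and $c=\ln2$. Then $f(1)=\frac12$, $f(\frac12)=\frac38$ and $H(1)=0$. Hence $J(0^+)\le\frac12\cdot\frac12+\frac12\cdot1=\frac34$, while $J(n^{-1/2})\ge\frac78-o(1)$. ∎

## V. CONCLUSION

A more persistent channel need not be a better one, because its outages also determine when the other channels can be checked cheaply. For nonnegatively correlated channels, we found the order of the sensing loss at all rates and showed that Whittle's index policy attains it. We also found the sharp factor by which infinite memory can reduce the value of a channel. We have not determined the leading constants in Theorems 1 and 2, the exact worst case between $3/4$ and $6/7$ in Theorem 3, or the behavior under negative correlation.

## APPENDIX A: PROOF OF THEOREM 1

In Appendices A and B, let $x=\max_{i<N}\delta_i$ and $\mathcal N_i=\{1,\dots,N-1\}\setminus\{i\}$. Let $\Delta$ be the smallest positive difference among $0,B_1,\dots,B_N$.

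It suffices to consider deterministic policies. Fix $i<N$, a set $Q\subseteq\mathcal N_i$, and a window of slots $s+1,\dots,s+K$ with $Kx\le2$. Let $\mathcal E$ be the event that $S_i(s)=0$ and that, throughout the window, the channels of $Q$ are good and those of $\mathcal N_i\setminus Q$ are bad. Since $(1-a\delta)^K\ge(1-a)^{K\delta}$ for $a\in(0,1)$ and $\delta\in(0,1]$, we have $\Pr(\mathcal E)\gtrsim1$.

Let $\mathcal A$ be the event that $i$ is sensed in the window, and let $\tau$ be the first such slot. Let $\mathcal H$ be generated by the path of channel $i$ up to $s$ and the entire paths of the other channels. The policy sees no later state of $i$ before it senses $i$. So $\mathcal E$, $\mathcal A$ and $\tau$ are $\mathcal H$-measurable. On $\mathcal E$, for $1\le k\le K$,

$$\Pr(S_i(s+k)=0\mid\mathcal H)\ge1-\theta_i,\qquad \Pr(S_i(s+k)=1\mid\mathcal H)\gtrsim k\delta_i. \tag{4}$$

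We use three choices of $Q$.

**(a) Channel $i$ has type 2.** Take $|Q|=M$ with $N-1\in Q$. On $\mathcal E$, at least $M$ channels other than $i$ are good, but at most $M-1$ of them are as wide as $i$. Sensing $i$ when it is bad therefore loses at least $\Delta$, and so does omitting $i$ when it is good. Apply (4) at slot $\tau$ on $\mathcal A$, and at every slot on $\mathcal A^c$. The expected loss in the window is $\gtrsim\min\{1,\delta_iK^2\}$.

**(b) $B_i>B_N$ and $Ky\le2$.** Take $|Q|=M-1$, and add to $\mathcal E$ the requirement that channel $N$ be good throughout the window. Still $\Pr(\mathcal E)\gtrsim1$, and the argument of (a) gives the same bound.

**(c) Any $i<N$.** Take $|Q|=M-1$, with no requirement on channel $N$. The event $\mathcal E\cap\{\tau=t\}$ involves channel $N$ only before slot $t$. Given this event, $S_N(t)=1$ has probability at least $\theta_Ny$. If also $S_i(t)=0$, then $\ell(t)\ge\Delta$. By (4), the expected loss is $\gtrsim y\Pr(\mathcal A\mid\mathcal E)$.

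This is $\gtrsim y$ unless $\Pr(\mathcal A\mid\mathcal E)<(1-\theta_N)/2$. In that case, since $\mathcal E$ is independent of channel $N$, every slot $t$ of the window satisfies

$$\Pr(\mathcal A^c,\ S_N(t)=0\mid\mathcal E)\ge(1-\theta_N)/2 .$$

On this event the user senses a bad channel and omits $i$, so $\ell(t)\ge B_iS_i(t)$. By (4), the expected loss is $\gtrsim\delta_iK^2$. In both cases it is $\gtrsim\min\{y,\delta_iK^2\}$.

Summing over consecutive windows gives

$$L\gtrsim\min\{\gamma/K,\ \delta_iK\}, \tag{5}$$

with $\gamma=1$ in (a) and (b), and $\gamma=y$ in (c).

First take $K=1$ and a channel with $\delta_i=x$. Use (b) if $B_i>B_N$. Otherwise $y\ge x$ and we use (c). This gives $L\gtrsim x$. We may now drop the restriction $Kx\le2$ from (5), since $\gamma/K<x$ when it fails.

Finally, make the following choices.

- In (a), $K=\lceil\delta_i^{-1/2}\rceil$ gives $L\gtrsim\sqrt{\delta_i}$.
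- In (b), $K=\lceil\min\{\delta_i^{-1/2},1/y\}\rceil$ gives $L\gtrsim\min\{\sqrt{\delta_i},\delta_i/y\}$.
- In (c), $K=\lceil\sqrt{y/\delta_i}\,\rceil$ gives $L\gtrsim\sqrt{\delta_iy}$ when $y\ge\delta_i$. When $y<\delta_i$, this follows from $L\gtrsim x$.

Thus $L\gtrsim\psi_i$ for every $i<N$. ∎

## APPENDIX B: PROOF OF THEOREM 2

The closed form (2) enters only through the following estimate.

**Lemma 2:** In every state, $\Gamma:=W/(B-W)$ satisfies $\Gamma\asymp\omega^2/\delta$.

*Proof:* For an unmarked channel, $\Gamma=\omega/p_{10}$ and $\omega\asymp1$. For a marked channel,

$$\Gamma=\frac{n_k}{\delta(1-\theta+\theta\rho^k)}\asymp\frac{n_k}{\delta}.$$

From $n_0=0$ and $n_k-n_{k-1}=\theta\delta^2k\rho^{k-1}$ we get $n_k=\theta\delta^2\sum_{j=1}^kj\rho^{j-1}$. The polynomial $(\sum_{j=0}^{k-1}\rho^j)^2$ has coefficients $1,2,\dots,k,\dots,2,1$, so it lies between $\sum_{j=1}^kj\rho^{j-1}$ and twice that sum. As $v_k=\theta\delta\sum_{j=0}^{k-1}\rho^j$, we obtain $v_k^2/(2\theta)\le n_k\le v_k^2/\theta$. ∎

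We always have $\omega\ge\theta\delta$, and a marked channel has $\omega\asymp\min\{1,k\delta\}$. Lemma 2 therefore gives

$$\begin{aligned}&W\gtrsim\omega&&\text{always},\\ &W\lesssim\Gamma\lesssim\delta k^2&&\text{if marked},\\ &B-W\lesssim\delta&&\text{if unmarked}.\end{aligned}\tag{6}$$

Since $\Psi\ge x$ and $L_W\le MB_1$, we may assume that $x$ is below any fixed constant. For small $x$ and $i<N$,

$$W_i\le B_i-\Delta\quad\Longrightarrow\quad i\text{ is marked and }\delta_ik_i^2\lesssim W_i. \tag{7}$$

Indeed, $i$ is marked by (6), and Lemma 2 gives $\omega_i^2\lesssim\delta_iW_i$. For small $x$ this forces $k_i\delta_i<1$, so $\omega_i\asymp k_i\delta_i$.

If $\ell(t)>0$, some sensed channel $a$ and unsensed channel $b$ satisfy $B_aS_a(t)<B_bS_b(t)$. Call this an *error* of the pair. It suffices to show that each pair makes $O(\Psi T+1)$ errors in expectation in $T$ slots. We ignore the at most $N$ slots in which some channel is sensed for the first time. Given past observations, the current states are independent with means $\omega_i$.

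### 1) Equal bandwidths

Here an error has conditional probability $(1-\omega_a)\omega_b$. Since $W_b\le W_a$, Lemma 2 gives $\omega_b\lesssim\omega_a\sqrt{\delta_b/\delta_a}$. Also $\omega_a(1-\omega_a)\le k_a\delta_a$, whichever state was last seen. So the probability is $\lesssim k_a\sqrt{\delta_a\delta_b}$.

The ages of $a$ at its sensing times sum to at most $T$. The expected number of errors is thus $\lesssim T\sqrt{\delta_a\delta_b}$. The square root is at most $x$ if $a,b<N$, and it is a type 1 term otherwise.

### 2) Unequal bandwidths

Let $i$ be the wider channel and $j$ the narrower. Then $i$ has type 2 or 3. There are three kinds of error.

- *Channel $i$ is unsensed.* Then $W_i\le W_j\le B_i-\Delta$. By (7), $i$ is marked and $k_i\lesssim\delta_i^{-1/2}$. The error probability is at most $\omega_i\le\delta_ik_i$.
- *Channel $i$ is sensed and marked.* By (6), the error probability is at most $\omega_j\lesssim W_j\le W_i\lesssim\min\{1,\delta_ik_i^2\}$.
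- *Channel $i$ is sensed and unmarked.* An error requires $S_i=0$, which changes the mark of $i$.

After a channel's first observation, each change of its mark requires a redraw since the preceding observation. Each channel other than $N$ therefore changes its mark at most $xT+1$ times in expectation. This bounds the third kind.

A *gap* of channel $i$ is an interval $(s,s+g]$ such that $i$ is seen bad in slot $s$ and next sensed in slot $s+g$. Within a gap, the conditional probabilities of the first two kinds sum to $\lesssim\min\{1,\delta_ig^2\}$. An unfinished last gap contributes $O(1)$. It remains to prove $\mathbb EZ\lesssim\Psi T+1$, where

$$Z=\sum_{\text{gaps in }[1,T]}\min\{1,\delta_ig^2\}.$$

Since $\min\{1,\delta_ig^2\}\le g\sqrt{\delta_i}$, we have $Z\le T\sqrt{\delta_i}$. This suffices if $i$ has type 2, if $y\le\sqrt{\delta_i}$, or if $\sqrt{\delta_i}\le x$.

### 3) Type 3 with $x<\sqrt{\delta_i}<y$

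Call a slot *saturated* if at least $M$ channels of $\mathcal N_i$ are unmarked at its start. We split the gaps into three classes.

*Gaps containing both saturated and unsaturated slots.* In each, some channel of $\mathcal N_i$ changes its mark. They contribute at most $N(xT+1)$ to $\mathbb EZ$.

*Gaps containing only saturated slots.* These require $M\le N-2$. As $i$ has type 3, we then have $B_i=B_{N-1}$, so every channel of $\mathcal N_i$ is at least as wide as $i$. When $i$ is sensed at the end of the gap, some unmarked channel of $\mathcal N_i$ is omitted. By (6), $B_i-W_i\lesssim x$. Hence $1/x\lesssim\Gamma_i\lesssim xg^2$, so $g\gtrsim1/x$. There are $\lesssim xT$ such gaps.

*Gaps containing only unsaturated slots.* Let $\lambda$ be the largest index that any channel can have while marked with age at most $N$. All rates are at most $y$, so $\lambda\lesssim y$ by (6). For small $x$, (6) also gives $\lambda\le B_N\le B_i-\Delta$. By (7), there is a positive integer $h\lesssim\sqrt{y/\delta_i}$ such that $W_i>\lambda$ whenever $i$ is marked with age at least $h$.

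Call a slot of the gap *overdue* if $i$ has age at least $h$ and is not sensed. In an overdue slot every sensed channel has index above $\lambda$. So no sensed channel is marked with age at most $N$.

If channel $N$ is not sensed in an overdue slot, then $M$ channels of $\mathcal N_i$ are sensed. The slot is unsaturated, so one of them is marked, and it was not sensed in the previous $N$ slots. Since $|\mathcal N_i|=N-2$, this cannot happen $N-1$ times in a row. Channel $N$ is therefore sensed at least once in any $N-1$ consecutive overdue slots.

It follows that channel $N$ cannot be bad throughout $2N$ consecutive overdue slots. Otherwise it would be seen bad in one of the first $N-1$ of them, and then sensed again while marked with age less than $N$.

Let $D(t)$ be the least $r$ such that channel $N$ is bad in $2N$ consecutive slots among $t-r,\dots,t-1$. For $t$ in the gap, the slots $s+h,\dots,t-1$ are overdue. Hence $t-s\le h+D(t)$, and

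$$g^2\le2\sum_{t=s+1}^{s+g}\big(h+D(t)\big).$$

The variable $D(t)$ depends only on channel $N$, which is a reversible chain. From either state, it is bad after $\lceil1/y\rceil$ steps with probability at least $(1-\theta_N)(1-e^{-1})$. It then stays bad for $2N$ steps with probability at least $(1-\theta_N)^{2N}$. Repeating this trial backward in time gives $\mathbb ED(t)\lesssim1/y$.

The gaps are disjoint, so this class contributes to $\mathbb EZ$ at most

$$2\delta_i\sum_{t=1}^T\big(h+\mathbb ED(t)\big)\lesssim\big(\sqrt{\delta_iy}+\delta_i/y\big)T=\psi_iT .\qquad∎$$

## APPENDIX C: PROOF OF THEOREM 3(i)

Let $V_T^0$ and $V_T^1$ be the $T$-slot values of the systems defining $F_0$ and $F_1$. Sense channel 0 once. Then follow for $T$ slots the optimal policy of the system that matches the observed state. By (1),

$$(T+1)J(\delta)\ge(1-\theta)V_T^0+\theta V_T^1-BT^2\delta .$$

For the reverse bound, condition on the path of channel 0 and split time into blocks of $T$ slots. Channel 0 changes state within a given block with probability at most $T\delta$. Suppose instead that it stays in state $e$ throughout the block.

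Consider the first slot of the block in which all channels of $\mathcal S$ are redrawn together. The expected wait is at most $\prod_{i\in\mathcal S}\delta_i^{-1}$. From that slot on, $\mathcal S$ is stationary and independent of the earlier history. By (1), any policy earns at most $TF_e$ in expectation in the rest of the block. Hence, with $C$ depending only on $\mathcal S$ and $B$,

$$J(\delta)\le(1-\theta)F_0+\theta F_1+C/T+CT\delta .$$

Letting $\delta\to0$ and then $T\to\infty$ in both bounds identifies $J(0^+)$.

A user can simulate channel 0 privately and imitate any policy. With an always good channel in its place, the imitation loses nothing. With no channel in its place, it loses at most $\theta B$ per slot. Thus

$$J(\delta)\le F_1,\qquad J(\delta)\le F_0+\theta B\le F_0+\theta F_1 .$$

The first inequality gives $J(0^+)-F_0=\theta(F_1-F_0)\ge\theta(J(\delta)-F_0)$. Together they give

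$$J(0^+)\ge(1-\theta)J(\delta)+\theta^2F_1\ge(1-\theta+\theta^2)J(\delta).\qquad∎$$

## APPENDIX D: PROOF OF LEMMA 1

**Upper bounds.** Whenever a sensing of a channel of $\mathcal S_n$ finds a good run not sensed before, credit the user with $B'$ times the remaining length of that run, including the current slot. These credits dominate the reward from $\mathcal S_n$. The remaining length has mean $1/((1-\theta')\delta')$, so each discovery has mean credit $1/\theta'$.

A sensing at age $k$ makes a discovery with conditional probability at most $\theta'(1-\rho'^k)$. After a bad observation this is an equality. After a good observation it follows by conditioning on the first subsequent bad slot. The expected credit of the sensing is thus at most

$$1-e^{-ck/n}=\frac kn\,f\!\Big(\frac nk\Big)\le\lambda+\frac kn H(\lambda)\qquad\text{for every }\lambda\ge0 .$$

A first sensing has expected credit 1. The ages at the sensing times of each channel sum to at most $T$. So the expected reward from $\mathcal S_n$ is at most $n+TH(\lambda)$, plus $\lambda$ for each slot spent on $\mathcal S_n$. Taking $\lambda=B$ gives $F_1\le B+H(B)$. Taking $\lambda=f'(1)$ gives $F_0\le f(1)$.

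**Lower bound.** Let $\delta=n^{-1/2}$, $z=1-\theta$ and $T=Kn$, where $K$ is a fixed large integer. Split time into frames of $m=\lceil n^{1/4}\rceil$ slots. In the first slot of each frame, called the *pilot*, sense channel 0. If it is good, assign the rest of the frame to it. Otherwise the remaining slots are *search slots*, assigned to the channels of $\mathcal S_n$ in a cyclic order that continues across frames.

This assignment depends only on channel 0. The user follows it with one exception: after seeing a channel of $\mathcal S_n$ good, it senses that channel in every non-pilot slot until it is seen bad.

In a non-pilot slot $t$, the user earns $B$ if channel 0 has been good since the pilot and no channel of $\mathcal S_n$ is good in slots $t-2$ and $t-1$. This has probability at least $\theta(1-m\delta)(1-2n^{-2})$. So channel 0 yields at least $(\theta B-o(1))T$.

Let $X(t)$ count the search slots up to $t\le T$. Its mean is $zt+o(n)$. Pilots $r$ frames apart have correlation $(1-\delta)^{mr}$, so its variance is $O(T/\delta)=o(n^2)$. By Chebyshev's inequality and the monotonicity of $X$,

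$$n^{-1}\max_{t\le T}|X(t)-zt|\to0\quad\text{in probability.}$$

Thus, with probability tending to one, successive slots assigned to the same channel are uniformly $n/z+o(n)$ apart, and the horizon contains at least $zT-n-o(n)$ such intervals over all channels.

Condition on such a path of channel 0, and let $[s,s+g)$ be one of these intervals for channel $j$. In a non-pilot slot $s+a$ of the interval, the user earns $B'$ from $j$ if $j$ is good in slots $s,\dots,s+a$ and no other channel of $\mathcal S_n$ is good in slots $s-2$ and $s-1$. This has probability at least $\theta'\rho'^a(1-2n^{-2})$.

Since $B'\theta'=(1-\theta')\delta'$ and the interval has at most $g/m+1$ pilots, its expected yield from $j$ is at least

$$(1-o(1))\,\delta'\sum_{a=0}^{g-1}\rho'^a-\delta'(g/m+1)=1-e^{-c/z}-o(1).$$

Summing over the intervals and using (1),

$$\liminf_{n\to\infty} J(n^{-1/2})\ge\theta B+(z-1/K)(1-e^{-c/z}).$$

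Letting $K\to\infty$ completes the proof. ∎
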